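# The bias determines the estimator: completeness of pixel counts and the Least-Squares gap in Astrometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high signal-to-noise ratio, the variance of the least-squares estimator of a stellar position exceeds the Cramér–Rao bound by a factor close to $8/(3\sqrt3)\approx1.54$. The estimator is slightly biased, and we ask how much of this gap can be recovered without changing its bias. For a Gaussian source on a linear array, the answer is none. We prove that two finite-variance estimators with the same mean on an interval of positions are identical, for every flux, background, pixel size and number of pixels. Least squares is therefore the minimum-variance estimator for its own bias. The same holds for the diffraction pattern of a slit. For a Moffat profile of index $\beta>1$ it holds precisely when $\beta$ is not a half-integer, and at half-integers the whole gap can be recovered asymptotically. The Gaussian case rests on a theorem about rounded normal samples: for every sample size, their histogram is complete for finite-variance statistics, and no finite-variance estimator of the normal mean is unbiased. This also proves a conjecture of Moschitta, Schoukens and Carbone on the arithmetic mean of quantized data.

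## 1. Motivation

The position of a star on a digital detector is inferred from the photon counts in a small set of pixels. Fitting the point spread function (PSF) by least squares (LS) remains a common way of doing this. Its precision is usually judged against the Cramér–Rao (CR) bound (Winick 1986; Mendez et al. 2013).

Lobos et al. (2015) made this comparison under Poisson noise. They found LS nearly efficient for faint sources. For a bright, well-sampled Gaussian source they obtained a variance $8/(3\sqrt3)$ times the bound. Espinosa et al. (2018) extended the analysis to weighted LS and to maximum likelihood (ML), which comes very close to the bound. Both papers bound the bias and then treat it as negligible. Corrections for the pixel-phase bias of the center of gravity have been studied by Alexander & Ng (1991) and Hechenblaikner (2023).

A variance bound, however, refers to a prescribed mean function. In this model no finite-variance estimator is exactly unbiased (Proposition 1). The natural competitors of LS are then the estimators that share its bias. **What is the smallest variance among them?**

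One expects the CR value. The data have $n$ coordinates and the parameter has one, so there should be many statistics of mean zero with which to cancel the excess noise. We show that, for the standard PSFs apart from a discrete set of Moffat indices, there are no such statistics. The whole image is *complete* in the sense of Lehmann & Scheffé (1950), within the class of finite-variance statistics.

The closest earlier work is in mathematical statistics. Messig & Strawderman (1993) found quantal response models whose complete sufficient statistic has higher dimension than the parameter. Mattner (1996) showed that the order statistic is generically complete even in smooth parametric models. He also observed that an optimal unbiased estimator can then be asymptotically inefficient. A generic result does not decide any particular model, and to our knowledge the models below have not been decided.

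For rounded normal data, Moschitta et al. (2015) conjectured, from a numerical comparison with the CR bound, that the arithmetic mean is optimal among all estimators having its bias. Gaussian noise does not remove that bias, since it fails the dither condition of Schuchman (1964). We prove the conjecture, and show that no nonlinear estimator of finite variance removes the bias either.

Section 2 fixes the model and notation. Section 3 states the two uniqueness theorems, and Section 4 applies them to LS. Section 5 summarizes the results and their limits. The proofs are in the appendices.

## 2. Introduction and preliminaries

### 2.1 Astrometry on a linear photon-counting array

We use the model of Lobos et al. (2015), with lengths measured in pixels. Pixel $i$ is the interval $[i,i+1)$. A source at position $x$ produces independent counts $I_i\sim\text{Poisson}(\lambda_i(x))$, $i=1,\dots,n$, where

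$$\lambda_i(x)=Fg_i(x)+B_i,\qquad g_i(x)=\int_i^{i+1}\phi(u-x)\,du. \tag{1}$$

The flux $F>0$ and the backgrounds $B_i\ge0$ are known. The PSF $\phi$ is a probability density of one of three types:

- **(G)** a centered Gaussian, or a finite mixture of centered Gaussians;
- **(M)** a Moffat (1969) profile, $\phi(u)\propto(1+u^2/a^2)^{-\beta}$, with $a>0$ and $\beta>1$;
- **(D)** the diffraction pattern of a slit, $\phi(u)\propto(1-\cos\omega u)/u^2$, with $\omega>0$.

We call $\phi$ *exceptional* if it is of type (M) with $\beta\in\{3/2,5/2,7/2,\dots\}$. In every case the components of $g=(g_1,\dots,g_n)$ are positive and real analytic on $\mathbb R$.

An estimator is a function $\tau:\mathbb N^n\to\mathbb R$. We say that it has *finite variance* if $\mathbb E_x\tau^2<\infty$ for at least one $x$. All intervals have positive length. The imaginary unit is written $\mathrm i$.

### 2.2 The Cramér–Rao and Barankin bounds

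Fix a compact search interval $\Theta$. With any fixed rule for breaking ties, let

$$\tau_{LS}=\arg\min_{\alpha\in\Theta}\sum_i\big(I_i-\lambda_i(\alpha)\big)^2 .$$

The CR bound and the nominal LS variance are

$$\sigma_{CR}^2=\Big(\sum_i\frac{\lambda_i'^2}{\lambda_i}\Big)^{-1},\qquad \sigma_{LS}^2=\frac{\sum_i\lambda_i\lambda_i'^2}{\big(\sum_i\lambda_i'^2\big)^2}. \tag{2}$$

For a Gaussian source well covered by the array, $\sigma^2_{LS}/\sigma^2_{CR}$ approaches $8/(3\sqrt3)$ in the limit of negligible background and small pixels (Lobos et al. 2015, Proposition 3).

The quantity we seek is

$$V(x)=\inf\big\{\operatorname{Var}_x\tau:\ \mathbb E_y\tau=\mathbb E_y\tau_{LS}\ \text{for all }y\in\Theta\big\}. \tag{3}$$

This is the Barankin (1949) bound for the mean function of LS. It is the largest valid lower bound on the variance that depends only on that mean function.

## 3. Uniqueness analysis of estimators in astrometry

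### 3.1 Non existence of unbiased estimators

We start with an elementary property of Poisson expectations.

**Proposition 1.** *For each estimator $\tau$ of finite variance there is an entire function $H_\tau$ on $\mathbb C^n$, given by (7) below, such that*

$$\mathbb E_x\tau=H_\tau(g(x))\quad\text{for all }x\in\mathbb R. \tag{4}$$

*The function $H_\tau$ determines $\tau$, and every real polynomial arises as some $H_\tau$. No estimator of finite variance satisfies $\mathbb E_x\tau=x$ on an interval.*

(Proof in Appendix A.)

### 3.2 A fixed number of photons on an unbounded array

The last assertion holds because the source can leave the detector. Now remove the edges and the background, and record exactly $N$ photons from a Gaussian source of width $\sigma$. Their pixel indices are

$$K_j=\lfloor x+\sigma Z_j\rfloor,\qquad j=1,\dots,N, \tag{5}$$

where the $Z_j$ are independent standard normal variables. This is a rounded normal sample. The functions of the image are exactly the symmetric functions of $(K_1,\dots,K_N)$.

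**Theorem 1.** *Let $N\ge1$ and $\sigma>0$, and let $T:\mathbb Z^N\to\mathbb R$ be symmetric and of finite variance. If $\mathbb E_xT$ agrees with a polynomial in $x$ on an interval, then $T$ is constant.*

**Corollary 1.** *In model (5):*

*(a) No estimator of finite variance, symmetric or not, is unbiased for $x$ on an interval.*

*(b) Let $T_0$ be symmetric with $\operatorname{Var}_xT_0<\infty$. If $T$ has the same mean as $T_0$ on an interval, then*

$$\operatorname{Var}_xT=\operatorname{Var}_xT_0+\mathbb E_x(T-T_0)^2. \tag{6}$$

(Proofs in Appendix B.)

Take $T_0=N^{-1}\sum_jK_j$ in (b). The arithmetic mean, or center of gravity, is then the unique estimator of uniformly minimum variance among those with its bias. This is the conjecture of Moschitta et al. (2015), whose quantizer differs from (5) only by a shift and a change of scale.

### 3.3 Poisson counts on a finite array

We return to model (1).

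**Theorem 2.** *Suppose that $\phi$ is not exceptional. Then the only entire function $H$ on $\mathbb C^n$ with $H(g(x))=0$ for all real $x$ is $H=0$. Consequently, two estimators of finite variance whose means agree on an interval are equal at every point of $\mathbb N^n$.*

*If $\phi$ is exceptional and $n\ge2$, both conclusions fail.*

(Proof in Appendix C.)

### 3.4 Analysis and interpretation of Theorems 1 and 2

**Remark 1 (Consequences).** Let $\phi$ be non-exceptional. The bias curves of two different finite-variance estimators meet only at isolated points, because they are analytic and distinct. The only events whose probability is constant on an interval of positions are the empty event and the sure event. Hence no nontrivial, non-randomized goodness-of-fit test has a false-alarm rate exactly independent of position. Uniqueness also holds when the flux or background is unknown, since equality of means is then a stronger requirement.

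**Remark 2 (Pixel integration).** It is common to replace the integral in (1) by the value of $\phi$ at the pixel center. For a Gaussian this creates the identity $g_1g_3=e^{-1/\sigma^2}g_2^2$, and with it a nonzero statistic of mean zero. Theorem 2 says that no such identity holds for pixels of positive width, however small.

**Remark 3 (Algebraic independence).** For polynomial $H$, Theorem 2 concerns algebraic independence of integrals, the subject of the Ostrowski–Kolchin theorem (Ostrowski 1946; Kolchin 1968). That is not sufficient here. Estimators such as LS produce infinite power series, and Theorem 1 involves infinitely many pixels.

**Remark 4 (Two dimensions).** A circular Moffat profile of index $\beta_2$ has a one-dimensional marginal of index $\beta_2-1/2$. The exceptional marginals thus come from integer $\beta_2$.

On a full two-dimensional array, a circular Gaussian gives responses $g_i(x)g_j(y)$. They form a matrix of rank one, so uniqueness fails. This is the only obstruction. Applying Theorem 2 in $x$ and then in $y$ shows that an entire function vanishing on all these matrices vanishes on every matrix of rank one.

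## 4. Performance analysis of the LS estimator at fixed bias

To describe high signal-to-noise ratio, introduce an exposure time $t$. Set $F=tf$ and $B_i=tb_i$, with $f>0$ and $b_i\ge0$ fixed. The ratio $\sigma^2_{LS}/\sigma^2_{CR}$ does not depend on $t$.

**Theorem 3.** *Let $n\ge2$.*

*(a) If $\phi$ is not exceptional, then $V(x)=\operatorname{Var}_x\tau_{LS}$ for all $x\in\Theta$ and all $t>0$.*

*(b) If $\phi$ is of type (G) or (M) and $x$ is interior to $\Theta$, then $\operatorname{Var}_x\tau_{LS}/\sigma^2_{LS}\to1$ as $t\to\infty$.*

*(c) If $\phi$ is exceptional, then $V(x)/\sigma^2_{CR}\to1$ as $t\to\infty$, for all but finitely many $x\in\Theta$.*

(Proof in Appendix D.)

Part (b) is a standard linearization, included to connect the result with (2). For a Gaussian source, (a) and (b) give

$$\lim_{t\to\infty}\frac{V(x)}{\sigma_{CR}^2}=\frac{\sigma^2_{LS}}{\sigma^2_{CR}}.$$

The factor $8/(3\sqrt3)$ of Lobos et al. is therefore also a gap between two lower bounds: the CR bound, and the sharp bound (3) that LS attains.

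For Moffat sources the limit is discontinuous in the index. At $\beta=5/2$, all the excess variance at a typical position can be removed asymptotically, by adding a polynomial in the counts that has mean zero everywhere. At any nearby value of $\beta$, none of it can be removed. Building such corrections from polynomial relations follows the theory of algebraic exponential families (Kagan & Palamodov 1967).

## 5. Summary and Final Remarks

On a linear array with a Gaussian, slit-diffraction or non-exceptional Moffat PSF, the bias curve determines the estimator. The LS gap cannot be reduced at all while the bias is held fixed. For half-integer Moffat profiles it can be closed asymptotically. For rounded normal samples of any size, finite-variance unbiased estimation of the mean is impossible, and the arithmetic mean is optimal for its bias.

These statements concern exact equality of means. They do not make LS competitive with ML in mean-square error, since a small change of bias can buy a large reduction in variance. They show that such a change is unavoidable, so a meaningful comparison of astrometric estimators must allow some tolerance in the bias. As in Lobos et al. (2015), we have assumed a uniform intra-pixel response. Poisson counts on an unbounded array are not treated.

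## Appendix A. Proof of Proposition 1

Use multi-index notation. Suppose $\mathbb E_{x_0}\tau^2<\infty$, and put $\nu=\lambda(x_0)$. For $z\in\mathbb C^n$, the Cauchy–Schwarz inequality gives

$$\sum_k|\tau(k)|\frac{|z^k|}{k!}\le\Big(\sum_k\tau(k)^2\frac{\nu^k}{k!}\Big)^{1/2}\exp\Big(\sum_i\frac{|z_i|^2}{2\nu_i}\Big)<\infty .$$

Hence the functions

$$h_\tau(z)=e^{-\sum_i z_i}\sum_k\tau(k)\frac{z^k}{k!},\qquad H_\tau(u)=h_\tau(Fu+B) \tag{7}$$

are entire, and (4) holds. The Taylor coefficients of $e^{\sum z_i}h_\tau(z)$ recover $\tau$. The factorial statistic $\prod_iI_i(I_i-1)\cdots(I_i-k_i+1)$ has $h_\tau(z)=z^k$, so every real polynomial arises.

By (4), the mean is real analytic on $\mathbb R$. It is bounded because $g(x)\in[0,1]^n$. If it equalled $x$ on an interval, it would equal $x$ everywhere, which is impossible. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

Write $\gamma=\sigma^{-2}$ and $\langle u\rangle=u_1+\dots+u_N$, and let $|u|$ be the Euclidean norm. Each hyperplane $\langle u\rangle=s$ carries the permutation-invariant measure $du=du_1\cdots du_{N-1}$, which is a unit point mass when $N=1$. Define the simplex

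$$S_N(y)=\{u\in[0,\infty)^N:\langle u\rangle=y\}.$$

### B.1 A uniqueness lemma for simplices

**Lemma 1.** *Let $P$ be an entire symmetric function on $\mathbb C^N$, with period $L>0$ in each variable. If*

$$\int_{S_N(y)}P(u)\,e^{\gamma|u|^2/2}\,du=0\quad\text{for all }y>0, \tag{8}$$

*then $P=0$.*

*Proof.* For $N=1$, condition (8) says that $P(y)=0$ for $y>0$. Let $N\ge2$ and assume the lemma for $N-1$.

For $y>2$, split $S_N(y)$ into the $N$ disjoint corners $\{u_j>y-1\}$ and a remainder. On the remainder, $|u|^2\le y\max_ju_j\le y^2-y$. Since $P$ is bounded on $\mathbb R^N$, the remainder contributes $O(y^{N-1}e^{\gamma(y^2-y)/2})$ to (8).

By symmetry, the corners contribute equally. In the last corner write $u=(w,y-r)$, with $0<r<1$ and $w\in S_{N-1}(r)$. Then $|u|^2=y^2-2yr+r^2+|w|^2$. Dividing (8) by $Ne^{\gamma y^2/2}$ gives

$$\int_0^1e^{-\gamma yr}Q(r,y)\,dr=O\big(y^{N-1}e^{-\gamma y/2}\big), \tag{9}$$

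where

$$Q(r,\theta)=e^{\gamma r^2/2}\int_{S_{N-1}(r)}P(w,\theta-r)\,e^{\gamma|w|^2/2}\,dw .$$

The function $Q$ has period $L$ in $\theta$. The substitution $w=rw'$ shows that it extends to an entire function of $r$.

Fix a real $\theta$ and let $y=\theta+\ell L$, with the integer $\ell\to\infty$. Then $Q(r,y)=Q(r,\theta)$. If this function of $r$ had a first nonzero Taylor term $Ar^j$, the left side of (9) would be asymptotic to $A\,j!\,(\gamma y)^{-j-1}$. That contradicts (9), so $Q(r,\theta)=0$ for all $r$ and all real $\theta$.

Replacing $\theta$ by $\theta+r$ shows that $P(\cdot,\theta)$ satisfies (8) in $N-1$ variables. By induction it vanishes for each real $\theta$. Hence $P=0$. ∎

### B.2 Proof of Theorem 1

Call $T$ *tame* if $|T(k)|\le Ce^{\kappa|k|^2}$ for some $C$ and some $\kappa<\gamma/2$. At a fixed position, the probability of $k$ is at least $\exp(-\gamma|k|^2/2-O(1+|k|))$. Finite variance therefore implies tameness, with $\kappa=\gamma/3$. We prove the theorem for all tame symmetric $T$.

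**Step 1: reduction to one variable.** Integrating over hyperplanes gives

$$\mathbb E_xT=\Big(\frac{\gamma}{2\pi}\Big)^{N/2}e^{-N\gamma x^2/2}\int_{\mathbb R}e^{\gamma xs}\rho(s)\,ds,\qquad \rho(s)=\int_{\langle u\rangle=s}T(\lfloor u\rfloor)\,e^{-\gamma|u|^2/2}\,du . \tag{10}$$

By tameness, this is an entire function of $x$. It therefore equals the given polynomial everywhere.

The unrounded sum $S=\sum_j(x+\sigma Z_j)$ is normal, with mean $Nx$ and variance $N/\gamma$. Its $j$-th moment is a polynomial in $x$ of degree exactly $j$. Thus $\mathbb E_xT=\mathbb E_xq(S)$ for some polynomial $q$. By uniqueness of the two-sided Laplace transform, $\rho(s)$ is almost everywhere a constant multiple of $q(s)e^{-\gamma s^2/(2N)}$. In particular, $\rho$ agrees almost everywhere with a single entire function.

**Step 2: the change in $\rho$ across an integer.** For $v\in\mathbb Z^N$ define the entire function

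$$\Psi_v(r)=r^{N-1}\int_{S_N(1)}\exp\Big(-\frac\gamma2\sum_j(v_j+ru_j)^2\Big)du .$$

For $|r|\le R$ it satisfies

$$|\Psi_v(r)|\le C_R\,e^{-\gamma|v|^2/2+\gamma R|v|}. \tag{11}$$

Let $s\notin\mathbb Z$. The integral of $e^{-\gamma|u|^2/2}$ over $\{u\ge v,\ \langle u\rangle=s\}$ is $\Psi_v(s-\langle v\rangle)$ if $s>\langle v\rangle$, and is zero otherwise. Also, by inclusion and exclusion,

$$\mathbf 1\{\lfloor u\rfloor=k\}=\sum_{\epsilon\in\{0,1\}^N}(-1)^{\langle\epsilon\rangle}\,\mathbf 1\{u\ge k+\epsilon\}.$$

Fix $m\in\mathbb Z$. When $0<|s-m|<1$, only the cubes with $m-N\le\langle k\rangle\le m$ can meet the hyperplane. Therefore

$$\rho(s)=\sum_{m-N\le\langle k\rangle\le m}\ \ \sum_{\epsilon:\ \langle k+\epsilon\rangle<s}(-1)^{\langle\epsilon\rangle}\,T(k)\,\Psi_{k+\epsilon}\big(s-\langle k+\epsilon\rangle\big).$$

On each of the intervals $(m-1,m)$ and $(m,m+1)$ the set of terms is fixed. By (11) and tameness, each of these two series converges absolutely and locally uniformly on $\mathbb C$. By Step 1, they define the same entire function. Their difference consists of the terms with $\langle k+\epsilon\rangle=m$, so

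$$\sum_{\langle v\rangle=m}c(v)\Psi_v(r)=0\quad(r\in\mathbb C),\qquad c(v)=\sum_\epsilon(-1)^{\langle\epsilon\rangle}T(v-\epsilon). \tag{12}$$

**Step 3: the mixed difference $c$ vanishes.** Put $r=\mathrm iy$ with $y>0$ in (12), and rescale the simplex. After division by $\mathrm i^{N-1}$, the result is (8) for

$$P(u)=\sum_{\langle v\rangle=m}c(v)\,e^{-\gamma|v|^2/2}\,e^{-\mathrm i\gamma v\cdot u}.$$

This function is entire by tameness, symmetric because $T$ is, and has period $2\pi/\gamma$ in each variable. By Lemma 1, its Fourier coefficients vanish. Since $m$ was arbitrary, $c=0$ on $\mathbb Z^N$.

**Step 4: induction on $N$.** If $N=1$, then $c=0$ says that $T$ is constant. Let $N\ge2$. Summing $c=0$ over the unit cubes of the box with opposite corners $0$ and $k$ shows that the alternating sum of $T$ over the corners of that box is zero. (This is trivial if some $k_j=0$.) By symmetry, the identity reads

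$$T(k)=\sum_{j=0}^{N-1}\ \sum_{\substack{A\subseteq\{1,\dots,N\}\\ |A|=j}}T_j(k_A),\qquad T_j(k_1,\dots,k_j)=(-1)^{N-j+1}\,T(k_1,\dots,k_j,0,\dots,0),$$

where $k_A$ lists the coordinates indexed by $A$. Define the tame symmetric function

$$T'(k_1,\dots,k_{N-1})=\sum_{j=0}^{N-1}\frac{N}{N-j}\sum_{\substack{A\subseteq\{1,\dots,N-1\}\\ |A|=j}}T_j(k_A).$$

A set of size $j$ omits $N-j$ of the $N$ indices. Hence $T(k)$ is the average of $T'$ over the $N$ ways of deleting one coordinate of $k$. It follows that $\mathbb E_xT'=\mathbb E_xT$. By induction $T'$ is constant, and so is $T$. ∎

### B.3 Proof of Corollary 1

Let $T^s$ be the average of $T$ over all permutations of its arguments. It has the same mean as $T$ and no larger variance. Part (a) follows by applying Theorem 1 to $T^s$.

In (b), both sides of (6) are infinite if $\operatorname{Var}_xT=\infty$. Otherwise, Theorem 1 applied to $T^s-T_0$ gives $T^s=T_0$. Since $T-T^s$ is orthogonal to every square-integrable symmetric statistic, (6) follows. ∎

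## Appendix C. Proof of Theorem 2

If two estimators have the same mean on an interval, then $H=H_{\tau_1}-H_{\tau_2}$ vanishes on $g(\mathbb R)$ by analyticity. By Proposition 1, it suffices to prove the assertion about entire functions. In C.1–C.3, assume that $H(g(x))=0$ for all real $x$.

### C.1 Gaussian profiles

Suppose $H\neq0$. Let $H_d$ be the nonzero homogeneous part of lowest degree in its Taylor series at $0$. Since $g(x)\to0$ as $x\to\infty$, we have $d\ge1$.

Let $\sigma=\gamma^{-1/2}$ be the largest width in the mixture, and $p>0$ its weight. Let $g^*$ be the pixel response of that single Gaussian. As $x\to+\infty$, both $|g|$ and $|g^*|$ are at most $e^{-\gamma x^2/2+O(x)}$, while $|g-pg^*|=O(e^{-(\gamma/2+\delta)x^2})$ for some $\delta>0$. Consequently, for some $\delta'>0$,

$$0=H(g(x))=p^dH_d(g^*(x))+O\big(e^{-(d\gamma/2+\delta')x^2}\big). \tag{13}$$

Write $H_d(u)=\sum_kT(k)u_{k_1}\cdots u_{k_d}$, with $T$ symmetric and supported on $\{1,\dots,n\}^d$. Then $H_d(g^*(x))=\mathbb E_xT$ in model (5) with $N=d$. The function $\rho$ in (10) now has compact support in $[0,\infty)$. Thus

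$$\Lambda(z)=\int e^{\gamma zs}\rho(s)\,ds$$

is entire of exponential type and bounded on $\operatorname{Re}z\le0$. By (10) and (13), it tends to zero along the positive real axis.

The Phragmén–Lindelöf principle states that an entire function of exponential type that is bounded on both edges of a quadrant is bounded inside it. Hence $\Lambda$ is bounded on $\mathbb C$, and so $\Lambda=0$. By Theorem 1, applied to its real and imaginary parts, $T$ is constant. Its support is finite, so $T=0$. This contradicts $H_d\ne0$.

### C.2 Non-exceptional Moffat profiles

Let $G(z)=\int_0^z(1+s^2)^{-\beta}ds$. After rescaling $x$, each $g_i(x)$ is a fixed positive multiple of $G(x-e_i)-G(x-e_{i+1})$, where $e_i=i/a$. The difference map $\mathbb C^{n+1}\to\mathbb C^n$ is onto, so it suffices to prove the following.

*Claim. If $e_1,\dots,e_m$ are distinct reals, $H$ is entire on $\mathbb C^m$, and $H(G(x-e_1),\dots,G(x-e_m))=0$ on $\mathbb R$, then $H=0$.*

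The case $m=1$ holds because $G$ is not constant. Let $m\ge2$, and translate so that $e_m=0$. The map $\psi(z)=(G(z-e_j))_{j<m}$ is holomorphic on the connected open set

$$\Omega=\mathbb C\setminus\bigcup_{j<m}\{e_j+\mathrm iy:|y|\ge1\},$$

which contains both coordinate axes. The identity $H(\psi(z),G(z))=0$ persists when $G$ is continued along any path in $\Omega\setminus\{\pm\mathrm i\}$.

**A nonzero period.** Take a figure-eight loop based at $0$ and close to the imaginary axis. Let it circle $\mathrm i$ counterclockwise and then $-\mathrm i$ clockwise. The integrand returns to its initial branch, so $G$ becomes $G+\Pi$ for a constant $\Pi$. For $\beta<1$ the loop can be collapsed onto $[-\mathrm i,\mathrm i]$, which gives

$$\Pi=\mathrm i\,(1-e^{-2\pi\mathrm i\beta})\int_{-1}^1(1-y^2)^{-\beta}dy=-\frac{2\pi^{3/2}e^{-\pi\mathrm i\beta}}{\Gamma(\beta)\,\Gamma(3/2-\beta)}.$$

The loop integral and the last expression are both entire in $\beta$, so they agree for all $\beta$. For $\beta>1$, therefore, $\Pi$ vanishes exactly at the half-integers. In the present case $\Pi\ne0$.

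**Every value is taken near $\mathrm i$.** Put $z=\mathrm i+e^\zeta$, and continue $G$ holomorphically in $\zeta$ to a left half-plane. There, for some $A\ne0$,

$$\frac{dG}{d\zeta}=Ae^{(1-\beta)\zeta}\big(1+O(|e^\zeta|)\big).$$

Set $\xi=Ae^{(1-\beta)\zeta}/(1-\beta)$. Since $\beta>1$, integration gives $G=\xi(1+o(1))$ uniformly as $\operatorname{Re}\zeta\to-\infty$ with $\operatorname{Im}\zeta$ bounded.

For large integers $\ell$, consider the discs

$$D_\ell=\{\xi:\ |\xi+\ell\Pi|\le\ell|\Pi|/2\}. \tag{14}$$

They all lie in one sector of opening $\pi/3$, on which we fix a branch of $\zeta(\xi)$. Its imaginary part is bounded, and its real part tends to $-\infty$ on $D_\ell$. For fixed $w\in\mathbb C$,

$$G+\ell\Pi-w=(\xi+\ell\Pi)+o(\ell)\quad\text{on }D_\ell .$$

By Rouché's theorem, the left side has a zero in $D_\ell$ for all large $\ell$. Thus the branch $G+\ell\Pi$ takes the value $w$ at points $z_\ell\ne\mathrm i$ with $z_\ell\to\mathrm i$.

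It follows that $H(\psi(z_\ell),w)=0$. These points accumulate inside $\Omega$, so $H(\psi(z),w)=0$ throughout $\Omega$. By induction, $H(\cdot,w)=0$. Since $w$ was arbitrary, the claim follows.

### C.3 The slit diffraction pattern

Write $\phi(u)=C(1-\cos\omega u)/u^2$. Choose a real $\theta$ so that $q(u)=C(1-\cos\omega(u-\theta))$ satisfies $q(j)q'(j)\ne0$ for $j=2,\dots,n+1$. Define

$$\psi_i(z)=\int_i^{i+1}\frac{q(u)}{(z-u)^2}\,du .$$

This function is holomorphic off $[i,i+1]$, including at $\infty$. It equals $g_i(z)$ at the points $z=\theta+2\pi\ell/\omega$ for large integers $\ell$. These points accumulate at $\infty$, so $H(\psi_1,\dots,\psi_n)=0$ off $[1,n+1]$.

We show by induction on $m\le n$ that an entire $H$ on $\mathbb C^m$ with $H(\psi_1,\dots,\psi_m)=0$ off $[1,m+1]$ is zero. The case $m=1$ holds because $\psi_1$ is not constant. For $m\ge2$, put $z=m+1+r$. Integration by parts gives

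$$\psi_m(z)=\frac{q(m+1)}r+q'(z)\log r+R(r),$$

with $R$ holomorphic near $0$. The functions $\psi_1,\dots,\psi_{m-1}$ are also holomorphic near $r=0$. Circling that point $\ell$ times leaves them unchanged and adds $2\pi\mathrm i\ell\,q'(z)$ to $\psi_m$.

Set $\xi=q(m+1)/r$ and $\Pi=2\pi\mathrm i\,q'(m+1)$. On the disc (14), $|r|$ is of order $1/\ell$, and the $\ell$-th branch equals $\xi+\ell\Pi+O(\log\ell)$. By Rouché's theorem, for any fixed $w$ and all large $\ell$, this branch takes the value $w$ at a point $z_\ell\ne m+1$, and $z_\ell\to m+1$. The identity theorem gives $H(\psi_1,\dots,\psi_{m-1},w)=0$ off $[1,m]$, which completes the induction.

### C.4 Exceptional Moffat profiles

Now $2\beta-2$ is a positive odd integer. Hence

$$G(x)=\int_0^{\arctan x}\cos^{2\beta-2}\vartheta\,d\vartheta$$

is a polynomial in $x/\sqrt{1+x^2}$. All the $g_i$ are therefore algebraic functions of $x$, and any two of them satisfy a polynomial relation.

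For $j=2,\dots,n$, choose a nonzero real polynomial $Q_j(u_1,u_j)$, of least degree in $u_j$, such that

$$Q_j(g_1(x),g_j(x))=0\quad\text{for all }x\in\mathbb R. \tag{15}$$

By Proposition 1, $Q_2=H_\tau$ for a nonzero finite-variance statistic $\tau$. Its mean is identically zero, so both conclusions fail. ∎

## Appendix D. Proof of Theorem 3

**(a)** The estimator $\tau_{LS}$ is bounded. By Theorem 2, it is the only estimator in (3) with finite variance.

**(b)** Write $\lambda=t\mu$, where $\mu_i=fg_i+b_i$. Put $D=I/t-\mu(x)$. Then $\operatorname{Var}D_i=\mu_i/t$, and $\mathbb E|D|^{2k}=O(t^{-k})$ for each positive integer $k$.

The PSF is even and strictly decreasing on $[0,\infty)$. So $g_i$ is a strictly decreasing function of the distance to the center of pixel $i$, and $g_i'$ vanishes only at that center. Since $n\ge2$, the map $\mu$ is injective and $\mu'$ never vanishes. By compactness, $|\mu(y)-\mu(x)|\ge c|y-x|$ on $\Theta$ for some $c>0$.

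The definition of LS gives $|I/t-\mu(\tau_{LS})|\le|D|$, and hence $|\tau_{LS}-x|\le2|D|/c$. For small $|D|$ the minimizer is interior, so $\mu'(\tau_{LS})\cdot(I/t-\mu(\tau_{LS}))=0$. Taylor expansion yields

$$\tau_{LS}-x=w\cdot D+O(|D|^2),\qquad w=\frac{\mu'(x)}{|\mu'(x)|^2}. \tag{16}$$

The same estimate holds trivially when $|D|$ is bounded away from zero. The remainder therefore has $L^2$ norm $O(1/t)$. Since $\operatorname{Var}(w\cdot D)=\sigma^2_{LS}$, which is of order $1/t$, part (b) follows.

**(c) Lower bound.** The score is $U=t\sum_iD_i\mu_i'/\mu_i$, and $\mathbb E U^2=\sigma_{CR}^{-2}=O(t)$. Differentiating (7) shows that $\operatorname{Cov}_x(\tau,U)=\frac{d}{dx}\mathbb E_x\tau$ whenever $\operatorname{Var}_x\tau<\infty$. For every such $\tau$ in (3), equation (16) then gives

$$\operatorname{Cov}_x(\tau,U)=\operatorname{Cov}_x(\tau_{LS},U)=w\cdot\mu'+O(t^{-1/2})=1+O(t^{-1/2}).$$

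The Cauchy–Schwarz inequality yields $\liminf V(x)/\sigma^2_{CR}\ge1$.

**Upper bound.** Each $Q_j$ in (15) has positive degree in $u_j$, because $g_1$ is not constant. By minimality of that degree, the analytic function $(\partial Q_j/\partial u_j)(g_1,g_j)$ is not identically zero. Discard its finitely many zeros in $\Theta$ for each $j$, together with the endpoints of $\Theta$.

Regard the $Q_j$ as polynomials in $\mu$, through $g_i=(\mu_i-b_i)/f$. At a remaining position $x$, their $n-1$ gradients are linearly independent. Differentiating (15) shows that they are orthogonal to $\mu'(x)$, so they span its orthogonal complement. Define

$$w_i^*=\frac{\mu_i'/\mu_i}{\sum_j\mu_j'^2/\mu_j}.$$

Since $w^*\cdot\mu'=w\cdot\mu'=1$, some linear combination $Q$ of the $Q_j$ satisfies $\nabla Q(\mu(x))=w^*-w$.

Form the statistic $\widehat Q$ by replacing each power $\mu_i^k$ in $Q$ by $I_i(I_i-1)\cdots(I_i-k+1)/t^k$. Then $\mathbb E_y\widehat Q=Q(\mu(y))=0$ for every $y$. At $x$, with errors of $L^2$ norm $O(1/t)$,

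$$\widehat Q=Q(I/t)+O(1/t)=(w^*-w)\cdot D+O(1/t).$$

Thus $\tau_{LS}+\widehat Q$ has exactly the mean function of LS. By (16), it equals $x+w^*\cdot D$ up to an error of $L^2$ norm $O(1/t)$. Finally $\operatorname{Var}(w^*\cdot D)=\sigma^2_{CR}$, so $\limsup V(x)/\sigma_{CR}^2\le1$. ∎

## References

Alexander, B. F., & Ng, K. C. 1991, Optical Engineering, 30, 1320

Barankin, E. W. 1949, Ann. Math. Statist., 20, 477

Espinosa, S., Silva, J. F., Mendez, R. A., Lobos, R., & Orchard, M. 2018, A&A, 616, A95 (arXiv:1805.03673)

Hechenblaikner, G. 2023, arXiv:2307.09557

Kagan, A. M., & Palamodov, V. P. 1967, Theory Probab. Appl., 12, 39

Kolchin, E. R. 1968, Amer. J. Math., 90, 1151

Lehmann, E. L., & Scheffé, H. 1950, Sankhyā, 10, 305

Lobos, R. A., Silva, J. F., Mendez, R. A., & Orchard, M. 2015, PASP, 127, 1166 (arXiv:1509.00677)

Mattner, L. 1996, Ann. Statist., 24, 1265

Mendez, R. A., Silva, J. F., & Lobos, R. 2013, PASP, 125, 580

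Messig, M. A., & Strawderman, W. E. 1993, Ann. Statist., 21, 2149

Moffat, A. F. J. 1969, A&A, 3, 455

Moschitta, A., Schoukens, J., & Carbone, P. 2015, IEEE Trans. Instrum. Meas., doi:10.1109/TIM.2014.2341372 (arXiv:1804.10402)

Ostrowski, A. 1946, Acta Math., 78, 315

Schuchman, L. 1964, IEEE Trans. Commun. Technol., 12, 162

Winick, K. A. 1986, J. Opt. Soc. Am. A, 3, 1809
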